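\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of Barrier Bounds on Reachability Probabilities of Continuous-time Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Xue's barrier bounds for stochastic differential equations (SDEs) with locally Lipschitz coefficients, a bounded open constraint set and a closed target inside it. The bounds concern reaching the target by a given time, or being in it at that time, without first leaving the constraint set. The central one is a lower bound certified by two coupled functions. We show that an explicit time-weighted sum of these functions is a submartingale up to the exit time, so that one application of It\^o's formula proves the bound. The other three bounds follow in the same way. All hypotheses and constants are those of the original theorems.
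\end{abstract}

\section{Introduction}

Many requirements on a system driven by noise ask that it reach a target in limited time while respecting a state constraint. When the system is modeled by an SDE, the probability of doing so is rarely available in closed form. Barrier functions bound it through pointwise inequalities, which can be handled by convex optimization when the data are polynomial.

The method goes back to Kushner's supermartingale estimates \cite{kushner} and was brought into verification by Prajna, Jadbabaie and Pappas \cite{prajna}. Upper bounds over finite horizons were developed in \cite{steinhardt,feng,santoyo}. Lower bounds were obtained over the infinite horizon in \cite{xzf} and for certain finite-horizon exit problems in \cite{exit}. Xue \cite{xue} then gave four theorems, which bound from both sides the reachability probability within a horizon and the one at a time instant. We regard the lower bound within a horizon, \cite[Theorem~2]{xue}, as the main one. It couples a barrier function $v$ to an auxiliary function $w$ and has the longest proof. That proof introduces a process frozen at the boundary, estimates the mean of $v$ along it by Gr\"onwall's inequality, applies Dynkin's formula to $w$, and joins the two estimates by averaging over time.

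Later work has mainly proposed other conditions. Xue, Ong, Wagner and Wang \cite{refined} restate the two-function theorem and give a different, one-function condition that allows unbounded sets, again using the frozen process. Exponentially weighted barriers are used for occupation times in \cite{occupation}. A necessary and sufficient condition for finite-horizon safety with a strict margin is derived in \cite{converse}, under uniform ellipticity and boundary regularity. We know of no proof of the two-function theorem other than the original one.

The contributions of this paper are as follows.
\begin{enumerate}
\item \textbf{A shorter proof of the main theorem.} The pointwise identity \eqref{key} merges $v$ and $w$ before any expectation is taken. It replaces the two separate estimates and the time averaging, and it treats all parameter values at once.
\item \textbf{One argument for all four bounds.} Each theorem of \cite{xue} is obtained by inserting an explicit function into the same elementary inequality. Our Theorems~\ref{t1}--\ref{t4} are those theorems, with the same numbers.
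\end{enumerate}
The tools are classical. Bounding an exit functional by a subsolution is a standard use of Dynkin's formula (see \cite{kushner,henrion}), and integrating factors underlie Gr\"onwall's inequality itself. What we add is the substitution \eqref{sub} that reduces the two-function condition to this standard situation.

Section~\ref{s2} fixes the setting and proves two short lemmas. Sections~\ref{s3} and~\ref{s4} treat the two probabilities. Section~\ref{s5} gives an example, and Section~\ref{s6} concludes.

We write $\overline{A}$, $\partial A$ and $1_A$ for the closure, boundary and indicator function of a set $A$. The class $C^{1,2}$ consists of the continuous real functions on $[0,T]\times\R^n$ with one continuous derivative in $t$ and two in $x$. An inequality stated on a set of states is required for all $t\in[0,T]$, unless the time is specified.

\section{Preliminaries}\label{s2}

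Let $X$ be the maximal strong solution of
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,
\]
where $b\colon\R^n\to\R^n$ and $\sigma\colon\R^n\to\R^{n\times k}$ are locally Lipschitz and $W$ is a standard $k$-dimensional Wiener process. For $u\in C^{1,2}$ put
\[
\cL u=\partial_tu+b\cdot\nabla u+\tfrac12\operatorname{tr}\bigl(\sigma^\top\nabla^2u\,\sigma\bigr).
\]
Throughout, $0<T<\infty$, the constraint set $\cX\subset\R^n$ is open and bounded, the target $\cX_s\subseteq\cX$ is closed, and $x_0$ lies in the open set $\cD=\cX\setminus\cX_s$. Note that $\partial\cD\subseteq\partial\cX\cup\partial\cX_s$.

\begin{definition}[Reachability Probabilities I and II]\label{def}
\begin{align*}
\PP_{x_0}^{[0,T]}&=\PP\bigl(\text{for some }t\in[0,T],\ X_t\in\cX_s\text{ and }X_r\in\cX\text{ for all }r<t\bigr),\\
\PP_{x_0}^{T}&=\PP\bigl(X_T\in\cX_s\text{ and }X_r\in\cX\text{ for all }r<T\bigr).
\end{align*}
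\end{definition}

For $\cG\in\{\cD,\cX\}$ define the stopping time
\[
\theta_\cG=\min\bigl\{T,\ \inf\{t\ge0: X_t\notin\cG\}\bigr\}.
\]
A path must leave the bounded set $\cG$ before it can explode, so $X$ is defined on $[0,\theta_\cG]$. By continuity it stays in $\overline\cG$ on this interval, and $X_{\theta_\cG}\in\partial\cG$ if $\theta_\cG<T$.

\begin{lemma}\label{l1}
$\PP_{x_0}^{[0,T]}=\PP(X_{\theta_\cD}\in\cX_s)$ and $\PP_{x_0}^{T}=\PP(X_{\theta_\cX}\in\cX_s)$.
\end{lemma}
\begin{proof}
On the first event of Definition~\ref{def}, the path leaves $\cD$ by time $T$ while still in $\cX$, so $X_{\theta_\cD}\in\cX\setminus\cD=\cX_s$. For the converse take $t=\theta_\cD$. The second event says that $\theta_\cX=T$ and $X_{\theta_\cX}\in\cX_s$. The latter condition implies the former, since $\cX_s\cap\partial\cX=\emptyset$.
\end{proof}

The next lemma contains all the stochastic calculus needed for the four theorems.

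\begin{lemma}\label{l2}
Let $\cG\in\{\cD,\cX\}$, $\theta=\theta_\cG$ and $c\ge0$. If $u\in C^{1,2}$ satisfies $\cL u\ge0$ on $\cG$ and $\partial_tu\ge-c\,1_{\cX_s}$ on $\partial\cG$, then
\[
u(0,x_0)\le\E[u(T,X_\theta)]+c\,\E\bigl[(T-\theta)1_{\cX_s}(X_\theta)\bigr].
\]
\end{lemma}
\begin{proof}
It\^o's formula \cite[Section~3.3]{ks} reads
\[
u(\theta,X_\theta)=u(0,x_0)+\int_0^\theta\cL u(t,X_t)\,dt+\int_0^\theta\nabla u(t,X_t)^\top\sigma(X_t)\,dW_t.
\]
The first integral is nonnegative. The second has mean zero, because $\nabla u^\top\sigma$ is bounded on the compact set $[0,T]\times\overline\cG$. Hence
\begin{equation}\label{dynkin}
u(0,x_0)\le\E[u(\theta,X_\theta)].
\end{equation}
It remains to note that $u(\theta,X_\theta)\le u(T,X_\theta)+c(T-\theta)1_{\cX_s}(X_\theta)$. This is trivial if $\theta=T$. Otherwise $x=X_\theta$ lies on $\partial\cG$, and we integrate $\partial_tu(t,x)\ge-c\,1_{\cX_s}(x)$ over $t\in[\theta,T]$ with $x$ fixed.
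\end{proof}

\section{Bounding Reachability Probabilities I}\label{s3}

This section bounds $\PP_{x_0}^{[0,T]}$, and we write $\theta=\theta_\cD$. From now on $\alpha,\beta$ are arbitrary real numbers and
\[
q(t)=\int_0^{T-t}e^{\alpha r}\,dr,\qquad 0\le t\le T.
\]
For every $\alpha$, including zero,
\begin{equation}\label{q}
q\ge0,\qquad q(T)=0,\qquad q'=-e^{\alpha(T-t)}=-1-\alpha q.
\end{equation}
The letter $\cA$ stands for either $\cL$ or $\partial_t$. Both obey the product rule $\cA(fv)=f\,\cA v+f'v$ when $f$ depends on $t$ only.

\subsection{Upper-bounding Reachability Probabilities}

For $v\in C^{1,2}$ put $\bar v=e^{\alpha(T-t)}v+\beta q$. By \eqref{q},
\begin{equation}\label{bar}
\cA\bar v=e^{\alpha(T-t)}(\cA v-\alpha v-\beta),\qquad \bar v(T,\cdot)=v(T,\cdot).
\end{equation}
The bound in Theorems~\ref{t1}, \ref{t3} and~\ref{t4} is the number
\[
B(v):=\bar v(0,x_0)=
\begin{cases}
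e^{\alpha T}v(0,x_0)+\frac\beta\alpha(e^{\alpha T}-1),&\alpha\ne0,\\
v(0,x_0)+\beta T,&\alpha=0.
\end{cases}
\]

\begin{theorem}[{\cite[Theorem~1]{xue}}]\label{t1}
If $v\in C^{1,2}$ satisfies
\[
\begin{cases}
\cL v\le\alpha v+\beta&\text{on }\cD,\\
\partial_tv\le\alpha v+\beta&\text{on }\partial\cX\cup\partial\cX_s,\\
v(T,\cdot)\ge1_{\partial\cX_s}&\text{on }\overline\cD,
\end{cases}
\]
then $\PP_{x_0}^{[0,T]}\le B(v)$.
\end{theorem}
\begin{proof}
By \eqref{bar}, Lemma~\ref{l2} applies to $-\bar v$ with $\cG=\cD$ and $c=0$. It gives $B(v)\ge\E[v(T,X_\theta)]\ge\PP(X_\theta\in\partial\cX_s)$. Since $\overline\cD$ does not meet the interior of $\cX_s$, the last probability is $\PP_{x_0}^{[0,T]}$ by Lemma~\ref{l1}.
\end{proof}

\subsection{Lower-bounding Reachability Probabilities}

We come to the main theorem.

\begin{theorem}[{\cite[Theorem~2]{xue}}]\label{t2}
If $v,w\in C^{1,2}$ satisfy $|w|\le M$ on $\overline\cX$ and
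\begin{equation}\label{cond}
\begin{cases}
\cL v\ge\alpha v+\beta&\text{on }\cD,\\
\partial_tv\ge\alpha v+\beta&\text{on }\partial\cX\cup\partial\cX_s,\\
v\le1+\partial_tw&\text{on }\partial\cX_s,\\
v\le\cL w&\text{on }\cD,\\
v\le\partial_tw&\text{on }\partial\cX,
\end{cases}
\end{equation}
then
\begin{equation}\label{bound}
\PP_{x_0}^{[0,T]}\ge
\begin{cases}
\dfrac{\bigl(\frac1\alpha v(0,x_0)+\frac\beta{\alpha^2}\bigr)(e^{\alpha T}-1)-\frac\beta\alpha T}{T}-\dfrac{2M}T,&\alpha\ne0,\\[2ex]
v(0,x_0)+\dfrac{\beta T}2-\dfrac{2M}T,&\alpha=0.
\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
Put
\begin{equation}\label{sub}
u(t,x)=w(t,x)+q(t)\,v(t,x)+\beta\int_t^Tq(r)\,dr.
\end{equation}
Since $q'=-1-\alpha q$, the product rule gives
\begin{equation}\label{key}
\cA u=q\,(\cA v-\alpha v-\beta)+(\cA w-v).
\end{equation}
As $q\ge0$, condition \eqref{cond} yields $\cL u\ge0$ on $\cD$ and $\partial_tu\ge-1_{\cX_s}$ on $\partial\cD$. Also $u(T,\cdot)=w(T,\cdot)\le M$ on $\overline\cD$. Lemma~\ref{l2} with $c=1$, followed by Lemma~\ref{l1}, gives
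\begin{equation}\label{final}
u(0,x_0)-M\le\E\bigl[(T-\theta)1_{\cX_s}(X_\theta)\bigr]\le T\,\PP_{x_0}^{[0,T]}.
\end{equation}
The left side is at least $q(0)v(0,x_0)+\beta\int_0^Tq-2M$. This is $T$ times the right side of \eqref{bound}, because $q(0)$ and $\int_0^Tq$ equal $(e^{\alpha T}-1)/\alpha$ and $(e^{\alpha T}-1-\alpha T)/\alpha^2$, or $T$ and $T^2/2$ when $\alpha=0$.
\end{proof}

\begin{remark}
The weight is easy to find. If one adds $q$ times the first inequality of \eqref{cond} to the fourth, the terms in $v$ combine into $\cL(qv)$ when $q'=-1-\alpha q$. The condition $q(T)=0$ then removes $v$ from the terminal value.

By comparison, the proof in \cite{xue} needs the generator of the frozen process, a Gr\"onwall estimate for the mean of $v$ at every intermediate time, a second use of Dynkin's formula for $w$, and a monotonicity lemma from \cite{exit} to pass from a time average to the final time. Here the first is replaced by the one-variable integration in Lemma~\ref{l2}, the next two by \eqref{key}, and the last by $T-\theta\le T$.
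\end{remark}

\begin{remark}\label{ceiling}
By \eqref{final}, the right side of \eqref{bound} never exceeds
\[
R=\E\bigl[(1-\theta/T)1_{\cX_s}(X_\theta)\bigr],
\]
whatever $v,w,\alpha,\beta$ are. This is the time average that appears midway through the proof in \cite{xue}, written in terms of the hitting time. Since $\theta>0$, we have $R<\PP_{x_0}^{[0,T]}$ whenever that probability is positive.
\end{remark}

\section{Bounding Reachability Probabilities II}\label{s4}

For $\PP_{x_0}^T$ only the domain changes. In this section $\cG=\cX$ and $\theta=\theta_\cX$.

\subsection{Upper-bounding Reachability Probabilities}

\begin{theorem}[{\cite[Theorem~3]{xue}}]\label{t3}
If $v\in C^{1,2}$ satisfies
\[
\begin{cases}
\cL v\le\alpha v+\beta&\text{on }\cX,\\
\partial_tv\le\alpha v+\beta&\text{on }\partial\cX,\\
v(T,\cdot)\ge1_{\cX_s}&\text{on }\overline\cX,
\end{cases}
\]
then $\PP_{x_0}^T\le B(v)$.
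\end{theorem}
\begin{proof}
By \eqref{bar}, Lemma~\ref{l2} applies to $-\bar v$ with $c=0$. With Lemma~\ref{l1} it gives $B(v)\ge\E[v(T,X_\theta)]\ge\PP(X_\theta\in\cX_s)=\PP_{x_0}^T$.
\end{proof}

\subsection{Lower-bounding Reachability Probabilities}

\begin{theorem}[{\cite[Theorem~4]{xue}}]\label{t4}
If $v\in C^{1,2}$ satisfies
\[
\begin{cases}
\cL v\ge\alpha v+\beta&\text{on }\cX,\\
\partial_tv\ge\alpha v+\beta&\text{on }\partial\cX,\\
v(T,\cdot)\le1_{\cX_s}&\text{on }\overline\cX,
\end{cases}
\]
then $\PP_{x_0}^T\ge B(v)$.
\end{theorem}
\begin{proof}
Now Lemma~\ref{l2} applies to $\bar v$ with $c=0$, so $B(v)\le\E[v(T,X_\theta)]\le\PP(X_\theta\in\cX_s)=\PP_{x_0}^T$.
\end{proof}

The corollaries in \cite{xue} are the special cases of Theorems~\ref{t1}--\ref{t4} in which $\alpha=\beta=0$ or the functions do not depend on time.

\section{Example}\label{s5}

The following example is not needed for the proofs. It shows that the loss described in Remark~\ref{ceiling} can be large.

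\begin{example}[{\cite[Example~1, Case~2]{xue}}]
Let $dX_t=-10X_t\,dt+\frac1{\sqrt2}X_t\,dW_t$, with $\cX=(-1,1)$, $\cX_s=[-0.1,0.1]$, $x_0=-0.8$ and $T=1$. The best bound reported in \cite{xue} from Theorem~\ref{t2} is $0.7253$, against a Monte Carlo estimate of $1.0000$. Write $\theta=\theta_\cD$.

We first bound $R$. Since $\log|X_t|=\log0.8-\frac{41}4t+\frac1{\sqrt2}W_t$, the first time $\rho$ at which $|X_t|=0.1$ is a passage time of Brownian motion with drift. Its law is inverse Gaussian \cite[Section~3.5]{ks}, with mean $m=\frac4{41}\log8\in(0.202,0.203)$ and variance $s^2=\frac12(\frac4{41})^3\log8<0.001$. We have $\theta=\rho$ whenever $X_\theta\in\cX_s$, so
\[
R\le\E|1-\rho|\le\sqrt{(1-m)^2+s^2}<0.8.
\]

Next take $u(t,x)=1-x^{40}-100x^2e^{39(t-1)/2}$. From $\cL x^p=\frac14p(p-41)x^p$ we get $\cL u=10x^{40}\ge0$, which is all that \eqref{dynkin} requires. Moreover $u\le1$ everywhere, and $u\le0$ if $|x|=1$ or if $t=1$ and $|x|\ge0.1$. Thus $u(\theta,X_\theta)\le1_{\cX_s}(X_\theta)$, and
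\[
\PP_{x_0}^{[0,1]}\ge u(0,x_0)=1-0.8^{40}-64e^{-39/2}>0.9998.
\]
The true probability therefore exceeds $0.9998$, while no choice of functions and parameters in Theorem~\ref{t2} certifies $0.8$.
\end{example}

\section{Conclusion}\label{s6}

For SDEs with locally Lipschitz coefficients on a bounded open constraint set, each of the four barrier bounds of \cite{xue} follows from one substitution and one application of It\^o's formula. In the main theorem, the barrier function and the auxiliary function enter only through the combination \eqref{sub}. The example suggests searching numerically for a single function in \eqref{dynkin} when the hitting time is not small compared with the horizon.

\end{document}
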